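# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR LOCAL PARTITIONED QUANTILE REGRESSION, WITH A CORRECTED CENTERING

Claude

*Autonomous unpublished manuscript*

We revisit the main theorem of Zhang (2017, *Econometric Theory* 33, 1081–1120) on the limiting distribution of the local partitioned quantile regression estimator. The theorem is false as printed: its bias formula is wrong, and under its bandwidth conditions no bias term proportional to $h^2$ works in general. We prove that the published rates and covariance matrix are correct when the estimator is centered at a population local linear fit. We use the published assumptions, with a weaker bandwidth condition, and add two regularity conditions: the covariate support is compact and regular, and the error density is uniformly Hölder-1/2 at zero. If the error density is only equicontinuous at zero, the same limit holds after a further centering that depends only on the covariates. An example shows that some such uniformity is needed. The proof relies on Bernstein's inequality and Lindeberg's theorem, and imports no Bahadur representation or U-statistic theory.

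## 1. INTRODUCTION

Consider an i.i.d. sample of size $n$ from the model

$$Y=\theta(X)+m(Z)+g(X)^TW+U,\tag{1.1}$$

where $X\in\mathbb R$, $W\in\mathbb R^{p_W}$, $Z\in\mathbb R^{p_Z}$, and zero is the conditional $\tau$-quantile of $U$. Building on Christopeit and Hoderlein (2006), Zhang (2017) proposed the local partitioned quantile regression (LPQR) estimator of

$$\Theta_0=\{\theta'(x_0),\,g(x_0)^T,\,g'(x_0)^T\}^T.$$

His Theorem 3.1 asserts that the estimator is asymptotically normal at one-dimensional nonparametric rates, with an explicit bias of order $h^2$.

The published proof is the only one we know. It computes the means and variances of a series of second-order U-statistics. It then quotes the uniform Bahadur representation and a matrix expansion from Chaudhuri (1991) and Chaudhuri, Doksum, and Samarov (1997). Finally, it projects fourth-order U-statistics by the method of Powell, Stock, and Stoker (1989).

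That theorem cannot be proved verbatim, because Section 4 gives counterexamples to it. We prove a corrected version for the same estimator, with the same normalization and covariance matrix, over the whole published range of bandwidths. We replace the centering by an exact one and add conditions on the support and the error density (Assumption 3.6 and, for a deterministic centering, a Hölder rate).

The proof has three steps.

1. The pairwise-difference criterion is an ordinary local linear regression in disguise.
2. The first stage is linearized by evaluating one subgradient at one point of a deterministic grid. No control between grid points and no preliminary consistency result are needed.
3. The signs of the errors are independent of the covariates. The linear term is therefore a weighted sum of independent signs, and counting indices shows that the weights may be replaced by their conditional means.

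These steps have precedents. The first combines Lagrange's identity with marginal integration (Linton and Nielsen, 1995). Grids and Bernstein's inequality go back to Bahadur (1966), and the use of monotonicity and convexity to Jurečková (1977), Niemiro (1992), and Hjort and Pollard (1993). Kong, Linton, and Xia (2010) and Guerre and Sabbah (2012) prove much more general uniform Bahadur representations, and the former apply theirs to marginal integration. To treat error densities that are merely equicontinuous, we borrow from Mammen, Van Keilegom, and Yu (2019) the idea of exploiting independence between fits on disjoint windows. The corrected bias is the familiar local linear one (Fan and Gijbels, 1996).

Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $S=(X,W,Z)$, $s=(x,w,z)$, and $d=1+p_W+p_Z$. Put

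$$\mu(x,w)=\theta(x)+g(x)^Tw,\qquad q(s)=\mu(x,w)+m(z).$$

For $t=(t_X,t_W,t_Z)\in[-1,1]^d$, let $L(t)\in\mathbb R^p$ list the monomials

$$1;\qquad t_X^j\ \ (1\le j\le d_\theta);\qquad t_Z^\alpha\ \ (1\le|\alpha|\le d_m);\qquad t_X^jt_{W,l}\ \ (0\le j\le d_g,\ 1\le l\le p_W).$$

Set $L(t)=0$ outside the cube. The first-stage estimate $\widehat q(s)$ is the first coordinate of a minimizer of

$$\sum_{l=1}^n\rho_\tau\{Y_l-b^TL((S_l-s)/\delta)\},\qquad \rho_\tau(y)=y(\tau-I\{y\le0\}).\tag{2.1}$$

Ties are broken by any measurable rule that uses only $s$ and the observations in the window $s+[-\delta,\delta]^d$.

Let $K$ be a kernel, $h$ a second bandwidth, and $K_h(x)=h^{-1}K((x-x_0)/h)$. With $\bar w=\mathrm E(W|X=x_0)$, define

$$u=\frac{x-x_0}{h},\qquad r=\{u,\,(w-\bar w)^T,\,uw^T\}^T,\qquad R=(1,r^T)^T,\qquad D=\mathrm{diag}(h,I_{p_W},hI_{p_W}).$$

A subscript $i$ denotes evaluation at observation $i$. In particular, $K_i=K_h(X_i)$. With $s_{ik}=(X_i,W_i,Z_k)$, the LPQR estimator is

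$$\widehat\Theta_n=\arg\min_\beta\sum_{k=1}^n\sum_{i<j}K_iK_j\{\widehat q(s_{ik})-\widehat q(s_{jk})-(r_i-r_j)^TD\beta\}^2.\tag{2.2}$$

The constant $\bar w$ cancels, so this is estimator (2.4) of Zhang (2017). Put $f_0=f_X(x_0)$. His identification condition concerns the matrix

$$V_2=f_0\int K(u)\,rr^Tf_{XW}(x_0,w)\,du\,dw.$$

**Assumption 2.1.** $V_2$ is positive definite.

Lemma A.1 shows that (2.2) is a local linear regression of $n^{-1}\sum_k\widehat q(s_{ik})$ on $(X_i,W_i)$. Its natural center is therefore the deterministic vector $\Theta_h$ defined by

$$\gamma_h=\{\alpha_h,(D\Theta_h)^T\}^T=\arg\min_\gamma\mathrm E\big[K_h(X)\{\mu(X,W)-\gamma^TR\}^2\big].\tag{2.3}$$

## 3. LARGE SAMPLE PROPERTIES

Let $f(y|s)$ be the conditional density of $U$, and let $\kappa_j=\int u^jK(u)\,du$. The norm $|\cdot|$ is Euclidean.

**Assumption 3.1.** The sample is i.i.d. from (1.1), with $\Pr(U\le0|S)=\tau\in(0,1)$.

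**Assumption 3.2.** $S$ has a density $f_S$ that is continuous and positive on its support $\mathcal S=\mathcal X\times\mathcal W\times\mathcal Z$.

**Assumption 3.3.** $f(0|\cdot)$ is continuous and positive on $\mathcal S$.

**Assumption 3.4.** For some $\varrho\in(0,1]$, the functions $\theta$, $m$, and $g$ have $\varrho$-Hölder derivatives up to orders $d_\theta\ge4$, $d_m$, and $d_g\ge4$, respectively. Put $\sigma=\varrho+\min\{d_\theta,d_m,d_g\}$.

**Assumption 3.5.**

(i) $K$ is a symmetric density with a bounded derivative, and $\kappa_4<\infty$.

(ii) $\delta\asymp n^{-\eta}$, where $1/(2\sigma)<\eta<1/(3d)$.

(iii) $h\to0$ and $\delta/h\to0$.

These follow from the assumptions with the same numbers in Zhang (2017). We read his $\delta=O(n^{-\eta})$ as an exact order, since otherwise the upper limit on $\eta$ would be void. In place of $\delta/h\to0$, he imposes the stronger conditions

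$$nh^3\to\infty,\qquad nh^5\delta^{2d}\to\infty,\qquad \delta^\varrho/h^{5/2}\to0.\tag{3.1}$$

The next assumption is not on his list.

**Assumption 3.6.**

(i) The sets $\mathcal X$, $\mathcal W$, and $\mathcal Z$ are compact with Lebesgue-null boundaries, and $x_0$ is interior to $\mathcal X$. Assumption 3.4 holds on their convex hulls. For some $c_0>0$ and all small $\delta$, every window centered in $\mathcal S$ meets $\mathcal S$ in volume at least $c_0\delta^d$.

(ii) As $t\downarrow0$,

$$\omega(t):=\sup_{s\in\mathcal S}\,\sup_{|y|\le t}|f(y|s)-f(0|s)|\to0.$$

Part (i) holds for compact convex supports with $x_0$ interior. It yields the eigenvalue bound on the local design matrix that the published proof takes for granted. Part (ii) is a uniform version of the published continuity assumption. Example 4.2 shows that the pointwise version does not suffice.

Define $\pi(s)=f(0|s)f_S(s)$ and $\nu(s)=f_{XW}(x,w)f_Z(z)$, both zero off $\mathcal S$, and put

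$$\Omega=\tau(1-\tau)f_0^2\int K(u)^2\,rr^T\,\frac{\nu^2f_S}{\pi^2}(x_0,w,z)\,du\,dw\,dz,$$

where $(w,z)$ ranges over $\mathcal W\times\mathcal Z$. Zhang's covariance matrix is $\Omega_1=\mathrm E\psi_i\psi_i^T$, with

$$\psi_i=h^{-1/2}(\tau-I\{U_i\le0\})K(u_i)\,r_i\,f_0\,\nu(S_i)/\pi(S_i).$$

The substitution $x=x_0+hu$ shows that $\Omega_1\to\Omega$. His normalization is $\sqrt{nh}\,D$.

**THEOREM 3.1.** *Let Assumptions 2.1 and 3.1–3.6 hold.*

*(i) If $\omega(t)=O(t^{1/2})$, then*

$$\sqrt{nh}\,D(\widehat\Theta_n-\Theta_h)\to^d\mathcal N(0,V_2^{-1}\Omega V_2^{-1}).$$

*(ii) Without any rate for $\omega$, the same limit holds for $\sqrt{nh}\,D(\widehat\Theta_n-\Theta_h)-\zeta_n$, where $\zeta_n$ is a function of $S_1,\dots,S_n$ alone.*

The vector $\zeta_n$, defined in the proof, is the conditional bias caused by the nonlinearity of the first stage. The rate in (i) is weaker than the Lipschitz condition of Guerre and Sabbah (2012). We do not claim that it is sharp.

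To expand $\Theta_h$, put $F=(\theta,g^T)^T$, $\tilde w=(1,w^T)^T$, and $M(x)=\int\tilde w\tilde w^Tf_{XW}(x,w)\,dw$.

**PROPOSITION 3.2.** *Let the assumptions of Theorem 3.1 hold, and let $M$ be differentiable at $x_0$. Then $D(\Theta_h-\Theta_0-h^2B)=o(h^3)$, where $B=(B_{\theta'},B_g^T,B_{g'}^T)^T$ and, with all functions evaluated at $x_0$,*

$$B_g=\frac{\kappa_2}{2}g'',\qquad \begin{pmatrix}B_{\theta'}\\B_{g'}\end{pmatrix}=\frac{\kappa_4}{6\kappa_2}F'''+\frac{\kappa_4-\kappa_2^2}{2\kappa_2}M^{-1}M'F''.$$

**Remark 3.1.** The published theorem has $\Theta_0+h^2V_2^{-1}\mathbf b$ in place of $\Theta_h$, for an explicit vector $\mathbf b$. Under the conditions of Theorem 3.1(i), it is therefore true exactly when

$$\sqrt{nh}\,D(\Theta_h-\Theta_0-h^2V_2^{-1}\mathbf b)\to0.$$

Its bias for $\widehat g_n$ agrees with $B_g$. Its bias for the derivatives differs in general from ours.

**Remark 3.2.** Under the conditions of Proposition 3.2, one may replace $\Theta_h$ by $\Theta_0+h^2B$ in Theorem 3.1 if $nh^7=O(1)$. Assumption 3.5 allows this only when $d\le2$. The published conditions never allow it, since (3.1) gives $h^{5/2}\gg\delta\gg n^{-1/(3d)}$ and hence $nh^7\to\infty$.

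## 4. COUNTEREXAMPLES

In both examples $\tau=1/2$, $x_0=0$, and $m=g=0$. The covariates $X,W,Z$ are independent and uniform on $[-1,1]$, and $K(u)=\frac{15}{16}(1-u^2)^2I\{|u|\le1\}$. Take

$$\varrho=1,\qquad d_\theta=d_m=d_g=4,\qquad \delta=n^{-2/19},\qquad h=n^{-1/30}.$$

Then $1/10<2/19<1/9$ and (3.1) holds. Both examples satisfy all the published assumptions.

**Example 4.1 (the centering).** Let $U$ be uniform on $[-1,1]$ and independent of $S$, so that Theorem 3.1(i) applies. Let $\theta(x)=x^j$ with $j\in\{3,5\}$. Then $\Theta_0=0$. The regressors $1,u,w,uw$ in (2.3) are orthogonal, so

$$\Theta_h=(h^{j-1}\kappa_{j+1}/\kappa_2,\,0,\,0)^T.$$

For $j=3$, the published vector is $\mathbf b=(f_0^2(\kappa_4+3\kappa_2^2),0,0)^T$, and $V_2$ is diagonal with first entry $\kappa_2f_0^2$. The first coordinate of the published statistic is thus

$$O_p(1)-3\kappa_2\sqrt{nh^7}\to^p-\infty.$$

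For $j=5$ and any constant $c$,

$$\sqrt{nh^3}\,\{\widehat\theta_n'(0)-ch^2\}=O_p(1)+\sqrt{nh^7}\,(h^2\kappa_6/\kappa_2-c).$$

This diverges whether or not $c=0$, because $nh^{11}\to\infty$. Correcting the constant therefore cannot save the published statement.

The two failures trace to two steps of the published proof. Its Lemma A.2 expands $\theta(X_i)-\theta(X_j)$ in powers of $X_i-X_j$, with derivatives taken at $x_0$. Its final step discards a term of order $\sqrt{nh^3}\,o_p(h^2)$.

**Example 4.2 (uniformity).** Let $\theta=0$. Choose a continuous even function $\Psi$ supported on $[-1,1]$, with $|\Psi|\le\Psi(0)=1$ and $\int\Psi=0$. Put $\Lambda(x)=e^{-1/|x|}$ for $x\ne0$ and $\Lambda(0)=1$, and let

$$f(y|s)=\tfrac12\{1+\Psi(y/\Lambda(x))\},\qquad |y|\le1.$$

This density is continuous in $y$ on $(-1,1)$, and $f(0|s)=1$. It is within $\Lambda(x)$ of the uniform density in total variation.

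The estimator uses only responses with $|X_l|\le h+\delta\le2h$. It can therefore be coupled to equal the estimator under uniform errors with probability at least $1-ne^{-1/(2h)}\to1$. Uniform errors have $f(0|s)=1/2$. By Theorem 3.1(i), the limiting covariance is thus four times the one that the published formula assigns to the present model.

## 5. CONCLUSION

LPQR is marginal integration followed by local linear smoothing, and this description leads to a short, self-contained limit theory. For a regular compact support and an error density that is uniformly Hölder-1/2 at zero, the published rates and covariance matrix are correct around $\Theta_h$. Under the published bandwidth conditions, inference on $\Theta_0$ must account for $\Theta_h-\Theta_0$ beyond its leading term.

## APPENDIX: Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $s$. The first coordinate vector is $e_1$, and $[v]_-$ is the vector $v$ with its first entry deleted. Put

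$$N=n\delta^d,\qquad \varepsilon_l=\tau-I\{U_l\le0\},\qquad \phi(s)=h^{-1/2}K(u)R,\qquad H(s)=\int L(t)L(t)^T\pi(s+\delta t)\,dt.$$

The $\varepsilon_l$ are i.i.d. with mean zero and variance $\tau(1-\tau)$, and they are *independent of the covariates*. By Assumption 3.5, $\delta^\sigma=O(n^{-1/2})$, $nh\to\infty$, and $Nn^{-2/3}$ grows as a positive power of $n$.

We use Bernstein's inequality in the following form. A sum of independent real variables, each bounded in absolute value by $M_0$ and with total variance at most $v$, deviates from its mean by more than $y$ with probability at most $2\exp\{-y^2/(2v+4M_0y/3)\}$. For vectors we apply it coordinatewise.

We also need two elementary bounds.

*The kernel.* Let $K^*(u)=\sup_{|y|\le1}K(u+y)$. Since $|(K^2)'|\le CK$, the kernel is bounded and $K^*(u)^2\le K(u)^2+C\int_{u-1}^{u+1}K$. Hence

$$\int(1+|u|)^4K^*(u)^2\,du<\infty,\qquad \mathrm E|\phi(S)|^2\le C,\qquad \mathrm E|\phi(S)|\le C\sqrt h.\tag{A.1}$$

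*The local design.* The eigenvalues of $H(s)$ lie in $[c,C]$ for all $s\in\mathcal S$. The upper bound is clear. For the lower bound, note that a nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is an $\epsilon>0$ such that $\{t\in[-1,1]^d:|v^TL(t)|\le\epsilon\}$ has volume at most $c_0/2$ for every unit vector $v$. Assumption 3.6(i) then gives $v^TH(s)v\ge\epsilon^2(c_0/2)\min_{\mathcal S}\pi$.

**LEMMA A.1.** *Let $\bar q_i=n^{-1}\sum_k\widehat q(s_{ik})$ and $\widehat A=n^{-1}\sum_iK_iR_iR_i^T$. If $\widehat A$ is invertible, then*

$$D\widehat\Theta_n=\Big[\widehat A^{-1}n^{-1}\sum_iK_iR_i\bar q_i\Big]_-.$$

**Proof.** Put $y_i=\bar q_i-r_i^TD\beta$. Up to a term free of $\beta$, the criterion (2.2) equals

$$n\sum_{i<j}K_iK_j(y_i-y_j)^2=n\Big(\sum_jK_j\Big)\min_\alpha\sum_iK_i(y_i-\alpha)^2.$$

This is weighted least squares with an intercept. ∎

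For $s\in\mathcal S$, write $L_l=L((S_l-s)/\delta)$ and define

$$b^*(s)=H(s)^{-1}N^{-1}\sum_lL_l\varepsilon_l,\qquad \Delta(s)=\widehat q(s)-q(s)-e_1^Tb^*(s),\qquad \omega_n=\omega(2\sqrt p\,n^{-1/3}).$$

**LEMMA A.2.** *With probability tending to one, at all $n^2$ points $s=s_{ik}$,*

$$|b^*(s)|\le\tfrac12n^{-1/3}\qquad\text{and}\qquad|\Delta(s)|\le C\{n^{-1/2}+\omega_n|b^*(s)|\}.$$

**Proof.** Fix $s\in\mathcal S$ and suppress it from the notation. For $s'=(x',w',z')$,

$$q(s')=\{\theta(x')+g(x')^Tw\}+m(z')+g(x')^T(w'-w).$$

Expand $\theta$, $g$, and $m$ to order $\min\{d_\theta,d_m,d_g\}$. This gives a vector $b^0$ with $e_1^Tb^0=q(s)$ and $|q(S_l)-L_l^Tb^0|\le C\delta^\sigma\le Cn^{-1/2}$ for all $S_l$ in the window. The vector

$$G(b)=N^{-1}\sum_lL_l\big(I\{Y_l\le L_l^T(b^0+b)\}-\tau\big)$$

is a subgradient at $b^0+b$ of the convex function (2.1) divided by $N$.

*Step 1: bounds on a grid.* Fix $b$ with $|b|\le n^{-1/3}$, and put $y_l=L_l^T(b^0+b)-q(S_l)$. Then

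$$G(b)+Hb^*=N^{-1}\sum_lL_l\big(I\{U_l\le y_l\}-I\{U_l\le0\}\big).$$

In the window, $y_l=L_l^Tb+O(n^{-1/2})$ and $|y_l|\le2\sqrt p\,n^{-1/3}$. The sum therefore has mean

$$\delta^{-d}\,\mathrm E\Big[L_1\int_0^{y_1}f(y|S_1)\,dy\Big]=Hb+O(n^{-1/2}+\omega_n|b|).$$

Its terms are $O(1/N)$ and its variance is $O(n^{-1/3}/N)$. Similarly, $b^*$ is a centered sum with terms $O(1/N)$ and variance $O(1/N)$. Apply Bernstein's inequality to these two sums, with deviations $n^{-1/2}$ and $n^{-1/3}/4$ respectively. Outside an event of probability $C\exp(-cNn^{-2/3})$,

$$|G(b)-H(b-b^*)|\le C(n^{-1/2}+\omega_n|b|),\qquad |b^*|\le\tfrac12n^{-1/3}.\tag{A.2}$$

The same holds at the random point $s=s_{ik}$. To see this, condition on observations $i$ and $k$ and replace them in the sums by independent copies. This changes $G(b)$ and $b^*$ by only $O(1/N)=o(n^{-1/2})$.

The grid $\{b\in n^{-1/2}\mathbb Z^p:|b|\le n^{-1/3}\}$ has $O(n^{p/6})$ points. By a union bound, with probability tending to one, (A.2) holds at every grid point and every $s_{ik}$. We work on this event.

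*Step 2: one subgradient inequality.* Put $\lambda=n^{-1/2}+\omega_n|b^*|$, so that $\lambda=o(n^{-1/3})$ uniformly. Let $b^0+\widehat b$ minimize (2.1), and write $\widehat b-b^*=\ell v$ with $\ell\ge0$ and $|v|=1$.

For a constant $C_2$ to be chosen, take a point of $n^{-1/2}\mathbb Z^p$ of the form

$$b=b^*+C_2\lambda v+\xi,\qquad |\xi|\le\sqrt p\,\lambda.$$

For large $n$, we have $|b|\le n^{-1/3}$ and $\omega_n|b|\le2\lambda$. Thus (A.2) gives $|G(b)-C_2\lambda Hv|\le C_1\lambda$, where $C_1$ does not depend on $C_2$. Since $v^THv\ge c$, the choice $C_2=(C_1+1)/c$ gives

$$v^TG(b)\ge\lambda,\qquad |G(b)|\le C\lambda.$$

Because $G(b)$ is a subgradient and $b^0+\widehat b$ is a minimizer,

$$0\ge G(b)^T(\widehat b-b)=(\ell-C_2\lambda)\,v^TG(b)-\xi^TG(b).$$

Hence $(\ell-C_2\lambda)\,v^TG(b)\le C\lambda^2$, and so $\ell\le C\lambda$. Finally, $|\Delta|=|e_1^T(\widehat b-b^*)|\le\ell$. ∎

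**LEMMA A.3.** *We have $T_1:=n^{-3/2}\sum_{i,k}\phi_i\,e_1^Tb^*(s_{ik})\to^d\mathcal N(0,\Gamma)$, where*

$$\Gamma=\tau(1-\tau)\int K(u)^2RR^T\,\frac{\nu^2f_S}{\pi^2}(x_0,w,z)\,du\,dw\,dz.$$

**Proof.** Define

$$a(s,s')=\delta^{-d}\phi(s)\,e_1^TH(s)^{-1}L((s'-s)/\delta),\qquad \bar a(s')=\int_{\mathcal S}a(s,s')\nu(s)\,ds.$$

Then

$$T_1=n^{-1/2}\sum_l\varepsilon_l\,n^{-2}\sum_{i,k}a(s_{ik},S_l).$$

*Step 1: replacing the weights.* Let $\chi_{ik}=a(s_{ik},S_1)-\bar a(S_1)$. By (A.1), $\mathrm E|\chi_{ik}|^2\le C\delta^{-2d}$ for all $i,k$.

For $i\ne k$, the point $s_{ik}$ has density $\nu$. So if $1,i,k,j,l$ are distinct, then $\chi_{ik}$ and $\chi_{jl}$ are independent and centered given $S_1$. Only $O(n^3)$ quadruples $(i,k,j,l)$ remain. Since the $\varepsilon_l$ are independent of the covariates,

$$\mathrm E\Big|T_1-n^{-1/2}\sum_l\varepsilon_l\bar a(S_l)\Big|^2=\tau(1-\tau)\,\mathrm E\Big|n^{-2}\sum_{i,k}\chi_{ik}\Big|^2\le\frac{C}{n\delta^{2d}}\to0.$$

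*Step 2: the limit of the weights.* At $s'=(x_0+hu,w,z)$,

$$\sqrt h\,\bar a(s')=\int_{\{t:\,s'-\delta t\in\mathcal S\}}(\sqrt h\,\phi\nu)(s'-\delta t)\,e_1^TH(s'-\delta t)^{-1}L(t)\,dt.$$

Once $\delta\le h$, this is bounded in norm by $C(1+|u|)K^*(u)$.

Fix $u$ and a point $(w,z)$ interior to $\mathcal W\times\mathcal Z$, and let $J=\int LL^Tdt$. Since $\delta/h\to0$, uniformly in $t\in[-1,1]^d$,

$$(\sqrt h\,\phi\nu)(s'-\delta t)\to K(u)R\,\nu(x_0,w,z),\qquad H(s'-\delta t)\to\pi(x_0,w,z)J.$$

The first entry of $L$ equals one on the cube, so $\int L\,dt=Je_1$. Therefore

$$\sqrt h\,\bar a(s')\to K(u)R\,(\nu/\pi)(x_0,w,z).$$

By (A.1) and dominated convergence, $\tau(1-\tau)\,\mathrm E\,\bar a(S)\bar a(S)^T\to\Gamma$. Since $nh\to\infty$, the same domination gives $\mathrm E|\bar a(S)|^2I\{|\bar a(S)|>\epsilon\sqrt n\}\to0$ for each $\epsilon>0$. Lindeberg's theorem completes the proof. ∎

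**Proof of Theorem 3.1.** The entries of $\widehat A$ have variance $O(1/(nh))$ by (A.1). Their means converge by dominated convergence. The symmetry of $K$ and the centering of $w$ in $r$ make the limit block diagonal:

$$\widehat A\to^pA=\mathrm{diag}(f_0,\,V_2/f_0).$$

Now substitute

$$\bar q_i=\mu_i+n^{-1}\sum_km(Z_k)+n^{-1}\sum_k\{e_1^Tb^*(s_{ik})+\Delta(s_{ik})\}$$

into Lemma A.1. The second term does not depend on $i$, so it changes only the intercept. With probability tending to one,

$$\sqrt{nh}\,D(\widehat\Theta_n-\Theta_h)=\big[\widehat A^{-1}(T_0+T_1+T_2)\big]_-,\tag{A.3}$$

where

$$T_0=n^{-1/2}\sum_i\phi_i(\mu_i-\gamma_h^TR_i),\qquad T_2=n^{-3/2}\sum_{i,k}\phi_i\Delta(s_{ik}).$$

By Lemma A.3, $[\widehat A^{-1}T_1]_-\to^d\mathcal N(0,V_2^{-1}\Omega V_2^{-1})$.

The summands of $T_0$ are i.i.d., and they are centered by the normal equations of (2.3). Choose the constant vector $\gamma_0$ with $\gamma_0^TR=\mu(x_0,w)$. Then $|\mu-\gamma_0^TR|\le Ch|u|$, and the normal equations give $\gamma_h-\gamma_0=O(h)$. Thus $|\mu-\gamma_h^TR|\le Ch(1+|u|)$, and (A.1) yields $\mathrm E|T_0|^2=O(h^2)$. Only $T_2$ remains.

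*Part (i).* Here $\omega_n=O(n^{-1/6})$, so Lemma A.2 gives $\max_{i,k}|\Delta(s_{ik})|=O_p(n^{-1/2})$. By (A.1),

$$|T_2|\le O_p(1)\,n^{-1}\sum_i|\phi_i|=O_p(\sqrt h).$$

This proves (i).

*Part (ii).* Let $\widetilde\Delta_{ik}$ equal $\Delta(s_{ik})$ when the second bound of Lemma A.2 holds at $s_{ik}$, and zero otherwise. Define $\widetilde T_2$ accordingly, so that $\Pr(\widetilde T_2=T_2)\to1$. Let $\mathrm E_S$ denote expectation given all the covariates.

By Bernstein's inequality and a union bound, as in Lemma A.2, with probability tending to one every window around an $s_{ik}$ contains at most $CN$ observations. On that event,

$$\mathrm E_S|b^*(s_{ik})|^2\le C/N,\qquad \mathrm E_S\widetilde\Delta_{ik}^2\le C(n^{-1}+\omega_n^2/N).$$

Given the covariates, $\widetilde\Delta_{ik}$ and $\widetilde\Delta_{jl}$ are independent when their windows are disjoint. Using $2|\phi_i||\phi_j|\le|\phi_i|^2+|\phi_j|^2$, we obtain

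$$\mathrm E_S|\widetilde T_2-\mathrm E_S\widetilde T_2|^2\le C\Big(\frac1n+\frac{\omega_n^2}N\Big)n^{-3}\sum_{i,k,j,l}|\phi_i|^2\,I\{\|s_{ik}-s_{jl}\|_\infty\le2\delta\}.$$

A term with four distinct indices has mean $O(\delta^d)$, and the other $O(n^3)$ terms have mean $O(1)$. The sum is therefore $O_p(n^3N)$, and the right side is $O_p(\delta^d+\omega_n^2)=o_p(1)$.

By (A.3), part (ii) holds with $\zeta_n=[\widehat A^{-1}\mathrm E_S\widetilde T_2]_-$, taken to be zero if $\widehat A$ is singular. ∎

**Proof of Proposition 3.2.** Functions without an argument are evaluated at $x_0$. The matrix $M$ is positive definite because $W$ has a density given $X=x_0$. Write the population fit as

$$\gamma_h^TR=(F+huF'+\xi_0+u\xi_1)^T\tilde w.$$

Then $D(\Theta_h-\Theta_0)$ consists of $\xi_1$ and $[\xi_0]_-$. Put $\Phi(y)=F(x_0+y)-F-yF'$, with $F$ and $M$ extended by zero off $\mathcal X$. The normal equations are

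$$\int K(u)u^jM(x_0+hu)\{\Phi(hu)-\xi_0-u\xi_1\}\,du=0,\qquad j=0,1.$$

As $y\to0$,

$$M(x_0+y)=M+yM'+o(|y|),$$

$$M(x_0+y)\Phi(y)=\tfrac12y^2MF''+y^3\big(\tfrac16MF'''+\tfrac12M'F''\big)+o(|y|^3).$$

The two remainders are bounded on $\mathbb R$ by $C|y|$ and $C|y|^3$, respectively. Since $K$ is symmetric and $\kappa_4<\infty$, dominated convergence turns the normal equations into

$$\{M+o(h)\}\xi_0+O(h)\xi_1=\tfrac12h^2\kappa_2MF''+o(h^3),$$

$$\{h\kappa_2M'+o(h)\}\xi_0+\{\kappa_2M+o(1)\}\xi_1=h^3\kappa_4\big(\tfrac16MF'''+\tfrac12M'F''\big)+o(h^3).$$

The coefficient matrix has an invertible limit, so both unknowns are $O(h^2)$. The second equation then gives $\xi_1=O(h^3)$, and the first gives $\xi_0=\frac12h^2\kappa_2F''+o(h^3)$. Substituting this into the second equation yields

$$\xi_1=h^3\Big\{\frac{\kappa_4}{6\kappa_2}F'''+\frac{\kappa_4-\kappa_2^2}{2\kappa_2}M^{-1}M'F''\Big\}+o(h^3),$$

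as required. ∎
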